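# Worst-case settling times of robust state estimators for determinable switched differential-algebraic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state of a determinable switched differential-algebraic equation (DAE) can be recovered in finite time from exact measurements. We ask how much of this speed survives when the noise gain must stay bounded over a class of known switching signals, with finitely many regular modes and dwell times in compact intervals. If all signals are determinable on windows of bounded length, an initial error of $R$ times the noise level can be reduced to a constant multiple of that level in $O(\log\log R)$ switches. This is sharp: for a two-mode system of dimension four, the best estimator, linear or not, needs $2\log_2\log R+O(1)$ switches. If the windows are only finite, the bound becomes $o(\log R)$, which is again sharp. For rational systems whose flows are semialgebraic over $\mathbb Q$, no order of growth lies between bounded and $\log\log R$. Finally, observers that reset by exact reconstruction can diverge for every choice of windows and accuracies fixed in advance, while a biased reset converges with one constant accuracy.

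## 1. Introduction

Switched DAEs describe systems, such as circuits with ideal switches, whose algebraic constraints change over time. We study

$$E_\sigma\dot x=A_\sigma x+B_\sigma u,\qquad y=C_\sigma x,\tag{1}$$

with state $x\in\mathbb R^n$, known input $u$, and a known switching signal $\sigma$ with switching times $t_1<t_2<\cdots$. At a switch, the state is projected onto the new constraints, and the output may contain Dirac impulses.

These projections are singular, so the present state may be recoverable when the initial state is not. Tanwani and Trenn (2017) call this property *determinability*. They characterize it and construct an exact linear reconstruction map. They then use this map to reset a copy of the system, extending a design of Tanwani, Shim and Liberzon (2013). Their observer converges if determinable intervals keep recurring and the local estimates are accurate enough. Both the map and the required accuracies depend on the switching times. Tanwani and Trenn (2019) later treated detectable systems, again along one given signal.

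It is natural to ask whether these results can be made uniform in the switching times. Suppose that the dwell times vary in compact intervals and that *every* resulting signal is determinable. For ordinary differential equations (ODEs), compactness then gives reconstruction in a fixed time with bounded noise gain. This matches the time-invariant case (Engel and Kreisselmeier, 2002). We show that the conclusion fails for DAEs, and we determine what replaces it.

Related questions have been studied in other settings. Picchiotti, Alves Lima and Girard (2026) connect fixed-time and arbitrarily fast exponential stabilization for finitely many discrete-time modes. For estimation with a continuum of dwell times, our examples separate these two properties. Aldana-López et al. (2023) prove noise limitations for a class of prescribed-time algorithms, whereas our settling-time bounds apply to all estimators.

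Several ideas are borrowed. The difference between pointwise and continuous solvability of parametrized linear equations is studied by Fefferman and Kollár (2013). Inequalities of the forms (3) and (7) below are familiar from infinite-dimensional control (Trélat, Wang and Xu, 2020; Phung and Wang, 2013). To our knowledge, the settling-time laws and the gap theorem proved here are new.

## 2. Contribution and Layout

Section 3 defines the settling time $T_c(R)$. It is the number of switches that the best estimator needs, in the worst case, to reduce an initial error $R$ to the tolerance $c$ under noise of size one. For large fixed $c$, the main results are as follows.

| Property of the class of signals | Settling time | Sharpness |
|---|---|---|
| Determinable, with ODE modes or fixed dwell times | $O(1)$ | |
| Determinable on windows of bounded length | $O(\log\log R)$ | Corollary 6 |
| Determinable on windows of finite length | $o(\log R)$ | Theorem 4 |

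- Section 4 proves the last two upper bounds with causal linear estimators (Theorem 1).
- Section 5 computes $T_c(R)$ up to an additive constant for cyclic systems whose state passes through a line (Theorem 2). The coefficient of $\log\log R$ can be exponential in the window length, even in fixed dimension (Theorem 3).
- Section 6 shows, under an algebraicity assumption, that $T_c(R)$ is either bounded or at least of order $\log\log R$ (Theorem 5). Which case holds is undecidable.
- Section 7 shows that the observer of Tanwani and Trenn cannot in general be tuned independently of the signal, and gives a modification that can (Theorem 6).

## 3. Preliminaries

### 3.1. System class and local data

There are finitely many modes $i$, each with a regular pair $(E_i,A_i)$. A directed graph $G$, in which every mode has a successor, lists the allowed transitions. Each mode has a compact interval $I_i\subset(0,\infty)$ of allowed dwell times.

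The class $\Sigma$ consists of all signals whose modes $i_0,i_1,\ldots$ form a path in $G$ and whose dwell times $\tau_k=t_{k+1}-t_k$ lie in $I_{i_k}$, with $t_0=0$. It is shift invariant and compact in the product topology. A *system* means (1) together with $\Sigma$.

We recall the notation of Tanwani and Trenn (2017). A regular pair has a quasi-Weierstrass form $(SET,SAT)=(\operatorname{diag}(I,N),\operatorname{diag}(J,I))$ with $N$ nilpotent. Set

$$\Pi=T\operatorname{diag}(I,0)T^{-1},\quad A^{\rm diff}=T\operatorname{diag}(J,0)T^{-1},\quad E^{\rm imp}=T\operatorname{diag}(0,N)T^{-1}.$$

The consistency space is $\mathfrak C=\operatorname{im}\Pi$. The matrix $O^{\rm diff}$ stacks $C\Pi(A^{\rm diff})^j$ for $0\le j<n$, and $O^{\rm imp}$ stacks $C(E^{\rm imp})^j$ for $1\le j<n$.

After subtracting a system copy we may take $u=0$. With $x_k=x(t_k^+)$, the solutions and their *local data* are then given by

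$$x_k=\Pi_{i_k}e^{A^{\rm diff}_{i_{k-1}}\tau_{k-1}}x_{k-1},\qquad z_k=\begin{bmatrix}O^{\rm diff}_{i_{k-1}}\\ O^{\rm imp}_{i_k}\end{bmatrix}e^{A^{\rm diff}_{i_{k-1}}\tau_{k-1}}x_{k-1}.\tag{2}$$

The vector $z_k$ carries exactly the information in the output on $(t_{k-1},t_k]$. Up to sign, its lower block lists the impulse coefficients at $t_k$.

A *trajectory* is a solution of (2) with $\sigma\in\Sigma$ and $x_0\in\mathfrak C_{i_0}$. We write $|\cdot|$ for the Euclidean norm and $\|z\|_k=\max_{1\le j\le k}|z_j|$. Fix $M\ge1$ such that all trajectories satisfy $|x(t^+)|\le M|x_{k-1}|$ on $[t_{k-1},t_k]$. The pairs $(\sigma,x_0)$ with $|x_0|=1$ form a compact set $X$, on which every $x_k$ and $z_k$ is continuous.

A signal is *$(t_q,t_p]$-determinable* if, for every $x_q\in\mathfrak C_{i_q}$, the equations $z_{q+1}=\cdots=z_p=0$ imply $x_p=0$. We use two assumptions.

**(A-1)** Every $\sigma\in\Sigma$ is $(t_0,t_p]$-determinable for some $p$.

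**(A-2)** There is an $L$ such that every $\sigma\in\Sigma$ is $(t_0,t_L]$-determinable.

By shift invariance, (A-1) says that every signal in $\Sigma$ satisfies the hypothesis of Tanwani and Trenn (2017, Theorem 3).

### 3.2. Estimators and settling time

The measurements are $\hat z_k=z_k+v_k$. Bounding $v_k$ is equivalent, up to constants, to bounding the noise on the smooth output and on the impulse coefficients. The reason is that the observability Gramians of the observable parts of the modes are uniformly invertible over the intervals $I_i$.

An *estimator* is any family of maps $\hat x_k=\Psi_k(\sigma,\hat z_1,\ldots,\hat z_k)$. It may be nonlinear and may use the future of $\sigma$. It is *causal* if $\Psi_k$ uses $\sigma$ only on $[0,t_k]$.

**Definition 1.** The *settling time* $T_c(R)$ is the least $N$ for which some estimator guarantees $|\hat x_k-x_k|\le c$ for all $k\ge N$, all $\sigma\in\Sigma$, all $|x_0|\le R$ and all noise with $\sup_j|v_j|\le1$.

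Asymptotic statements refer to $R\to\infty$ with the system and $c$ fixed. The next lemma is a standard argument from optimal recovery (Micchelli and Rivlin, 1977).

**Lemma 2.**

(i) *If a trajectory has $|x_0|\le R$, $\|z\|_k\le1$ and $|x_k|>c$, then $T_c(R)>k$.*

(ii) *Suppose that, for some $k$ and $\mu,\kappa\ge0$, all trajectories satisfy*

$$|x_k|\le\mu|x_0|+\kappa\|z\|_k.\tag{3}$$

*Then there is a causal map $\Psi_k$, linear in the measurements and with values in $\mathfrak C_{i_k}$, such that*

$$|\hat x_k-x_k|\le\sqrt n\,(\mu|x_0|+\kappa\|v\|_k).$$

*Proof.* (i) The trajectories $\pm x$ with noise $\mp z$ give the same measurements up to time $k$. For one of them the error is at least $|x_k|$.

(ii) Fix $\sigma$ on $[0,t_k]$. The tuples $(x_0,z_1,\ldots,z_k)$ of trajectories form a subspace. On it, the $r$-th coordinate of $x_k$ is a linear functional dominated by the seminorm in (3). The Hahn–Banach theorem extends it to a dominated functional $a_r(x_0)+b_r(z)$ on the whole space.

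The estimate $b_r(\hat z)$ has error $b_r(v)-a_r(x_0)$, whose modulus is at most $\mu|x_0|+\kappa\|v\|_k$. Do this for each coordinate and project the result orthogonally onto $\mathfrak C_{i_k}$. ∎

**Definition 3.** A system is *uniformly determinable* if there are $N$ and $\kappa$ such that $|x_N|\le\kappa\|z\|_N$ for all trajectories.

By Lemma 2, homogeneity and shift invariance, this holds if and only if $T_c$ is bounded for some $c$. It is also equivalent to the existence of exact reconstruction maps with a common window length and a common norm bound.

**Proposition 4.** *Assume (A-1). If all $E_i$ are invertible, or all $I_i$ are single points, then the system is uniformly determinable.*

*Proof.* In the first case no trajectory from $X$ reaches zero, so each has some $z_k\ne0$. The increasing open sets $\{\|z\|_k>1/k\}$ therefore cover $X$. By compactness, some $N$ gives $|x_N|\le M^N|x_0|\le NM^N\|z\|_N$.

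In the second case König's lemma gives (A-2). There are finitely many windows of length $L$, and each has a linear reconstruction map. ∎

## 4. Estimators with Bounded Noise Gain

When singular jumps and variable dwell times occur together, the final state and the data can tend to zero at different orders in the dwell times. One window then gives only a Hölder estimate. The next lemma iterates such estimates. Throughout, for $\ell>1$ we write

$$\gamma=\ell/(\ell-1).$$

**Lemma 5.** *If nonnegative numbers satisfy $a_j^\ell\le d\,a_{j-1}^{\ell-1}$ for $1\le j\le N$, then $a_N\le2d+2^{1-\gamma^N}a_0$.*

*Proof.* The case $d=0$ is immediate. Otherwise scale to $d=1$, so that $a_N\le a_0^{1/\Gamma}$ with $\Gamma=\gamma^N$. This is at most $2$ if $a_0\le2^\Gamma$, and at most $2^{1-\Gamma}a_0$ if $a_0>2^\Gamma$. ∎

**Theorem 1.** *Under (A-1), there are a causal linear estimator, a constant $c_0>0$ and a sequence with $\mu_k^{1/k}\to0$ such that*

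$$|\hat x_k-x_k|\le\mu_k|x_0|+c_0\|v\|_k\tag{4}$$

*for all $\sigma\in\Sigma$, $x_0$, $v$ and $k$. Hence $T_c(R)=o(\log R)$ for $c>c_0$.*

*Under (A-2), these can be chosen with $\mu_k\le C\,2^{-\gamma^{\lfloor k/L\rfloor}}$ for some $C$ and $\ell>1$. Hence, for $c>c_0$,*

$$T_c(R)\le\frac{L}{\log\gamma}\log\log R+O(1).\tag{5}$$

*Proof.* By Lemma 2(ii), it suffices to prove the corresponding inequalities (3).

*Assumption (A-1).* We use the covering argument behind Fenichel's (1971) uniformity lemma. Fix $\rho\in(0,1/2]$. At each point of $X$ there is a $k\ge1$ with $x_k=0$ or $\|z\|_k>0$. Thus $|x_k|<\rho^k+K\|z\|_k$ for some $K$, and this condition is open.

A finite subcover gives $N$ and $K$ such that every trajectory satisfies

$$|x_k|\le\rho^k|x_0|+K\|z\|_k\quad\text{for some }1\le k\le N.$$

Restarting at this time and repeating, we get $|x_k|\le\rho^k|x_0|+2K\|z\|_k$ along a sequence of times with gaps at most $N$. The state grows by at most $M^N$ within a gap. So there is a $C_\rho$ with

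$$|x_k|\le C_\rho(\rho^k|x_0|+\|z\|_k)\quad\text{for all }k.\tag{6}$$

It remains to make the gain independent of $\rho$. Choose $j$ with $2^{-j}C_\rho\le1$. Apply (6) with $\rho$ on the first $k-j$ steps and with $1/2$ on the last $j$ steps:

$$|x_k|\le C_{1/2}(\rho^{k-j}|x_0|+2\|z\|_k),\qquad k\ge j.$$

Fix $\kappa=2C_{1/2}$, and let $\mu'_k$ be the least $\mu\ge0$ for which (3) holds. Then $\limsup_k(\mu'_k)^{1/k}\le\rho$ for every $\rho$.

*Assumption (A-2).* Fix one of the finitely many paths $i_0,\ldots,i_L$. Consider $|x_L|$ and $\|z\|_L$ as functions of the dwell times and of the unit vector $x_0$. They are continuous and subanalytic on a compact set, and the first vanishes wherever the second does. The Łojasiewicz inequality (F1) in Appendix B and homogeneity give

$$|x_L|^\ell\le K|x_0|^{\ell-1}\|z\|_L.\tag{7}$$

After enlarging $K$ and $\ell$, the same pair serves all paths, with $\ell>1$.

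Write $k=NL+r$ with $0\le r<L$. Lemma 5 with $a_j=|x_{r+jL}|$ and $d=K\|z\|_k$ yields

$$|x_k|\le2^{1-\gamma^N}M^L|x_0|+2K\|z\|_k.\qquad∎$$

## 5. Lower Bounds on the Settling Time

### 5.1. Cycles through a line

Let $G$ be a cycle of length $m$. We say that the system *passes through a line* if there are a mode $i_*$ and a unit vector $b\in\mathfrak C_{i_*}$ such that $x_m\in\mathbb Rb$ whenever $i_0=i_*$. This is automatic if $\dim\mathfrak C_{i_*}=1$.

Let $B$ be the box of dwell times for one round starting in $i_*$. For $x_0=b$ and $\tau\in B$, define $g$ and $h$ by

$$x_m=g(\tau)b,\qquad h(\tau)=\|z\|_m.$$

Every trajectory is in mode $i_*$ and on the line at some time $k_0<2m$. Hence the implication $h(\tau)=0\Rightarrow g(\tau)=0$ gives (A-2) with $L=3m$. If the implication fails at some $\tau$, the periodic signal that repeats $\tau$ violates (A-1). So the implication, (A-1) and (A-2) are equivalent for these systems.

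**Theorem 2.** *Let a cyclic system pass through a line and satisfy (A-1). If $|g|\le Kh$ on $B$ for some $K$, it is uniformly determinable. Otherwise there is a least $\ell$ such that $|g|^\ell\le Kh$ on $B$ for some $K$. This $\ell$ is rational and exceeds one, and for every sufficiently large $c$,*

$$T_c(R)=\frac{m}{\log\gamma}\log\log R+O(1).\tag{8}$$

*The lower bound in (8) holds for every $c>0$.*

*Proof.* In the first case $|x_{3m}|\le M^{3m}K\|z\|_{3m}$.

In the second case $h/|g|\to0$ along a sequence in $B$. At any limit point of this sequence $h$ vanishes, and hence so does $g$. Since $B$ is connected, $|g|$ takes all small positive values. For these values put

$$\psi(s)=\min\{h(\tau):\tau\in B,\ |g(\tau)|=s\}>0.$$

By (F2), $\psi(s)\sim a s^\ell$ as $s\to0$, with $a>0$ and $\ell$ rational. The sequence just considered shows that $\ell>1$. Moreover, $h$ is bounded away from zero wherever $|g|$ is. So there are $K$ and $\bar s>0$ with two properties:

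- $|g|^\ell\le Kh$ on $B$;
- for each $s\in(0,\bar s]$, some $\tau$ has $|g(\tau)|=s$ and $h(\tau)\le Ks^\ell$.

In particular, $\ell$ is the least admissible exponent.

*Upper bound.* Let $k\ge2m$ and $N=\lfloor(k-k_0)/m\rfloor\ge k/m-3$. By the first property, $a_j=|x_{k_0+jm}|$ satisfies the hypothesis of Lemma 5 with $d=K\|z\|_k$. Hence

$$|x_k|\le M^m\big(2K\|z\|_k+2^{1-\gamma^N}M^{2m}|x_0|\big).$$

Lemma 2(ii) gives the upper bound.

*Lower bound.* Take $\beta>\max\{1,\bar s^{-\ell}\}$ and $N\ge1$, and set

$$a_j=\beta^{\gamma^{N-j}},\qquad s_j=a_j/a_{j-1}=a_{j-1}^{-1/\ell}\le\bar s.$$

Start in mode $i_*$ at $x_0=a_0b/K$. In round $j$, use dwell times with $|g|=s_j$ and $h\le Ks_j^\ell$. The data in that round have norm at most $s_j^\ell a_{j-1}=1$. Thus

$$\|z\|_{mN}\le1,\qquad |x_{jm}|=\beta^{\gamma^{N-j}}/K\quad(0\le j\le N).\tag{9}$$

Now fix $\beta$ so that also $\beta>Kc$. Lemma 2(i) gives $T_c(R)>mN$ whenever $\beta^{\gamma^N}\le KR$. ∎

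### 5.2. An illustrative example

Write $x=(w_1,\ldots,w_4)$ and $\omega=w_2-2w_3+w_4$. Let the following two modes alternate:

$$\begin{aligned}\text{mode }0:&\quad \dot w_1=0,\quad\dot w_2=w_1,\quad\dot w_3=2w_2,\quad\dot w_4=3w_3,&& y=0,\\ \text{mode }1:&\quad \dot w_1-\dot w_2=0,\quad\dot\omega=w_2,\quad0=\omega,\quad0=w_3,&& y=w_2.\end{aligned}\tag{10}$$

Mode 1 is in quasi-Weierstrass form in the coordinates $(w_1-w_2,w_2,\omega,w_3)$. On entering it, the state jumps to $(w_1-w_2,0,0,0)$ and then stays constant. The only output is the impulse $-\omega(t_k^-)\delta_{t_k}$.

In time $\tau$, mode 0 carries $(1,0,0,0)$ to $(1,\tau,\tau^2,\tau^3)$. Therefore

$$g=1-\tau,\qquad h=\tau(1-\tau)^2.$$

For *all* positive dwell times, the system is thus determinable on any three consecutive intervals. Theorem 2 applies with $m=\ell=2$.

**Corollary 6.** *Let $\theta>0$ be arbitrary, and consider (10) with dwell times in $[1,1+\theta]$. For every sufficiently large $c$,*

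$$T_c(R)=2\log_2\log R+O(1).$$

*In particular, no window length admits exact reconstruction maps that are bounded over $\Sigma$.*

The same holds for unstable plants. Replacing the first equation of mode 1 by $\dot w_1-\dot w_2=\lambda(w_1-w_2)$ multiplies $g$ and $h$ by a common positive factor, which leaves $\ell$ unchanged.

**Remark 7 (Random jitter).** Halve the trajectories (9) and take $\beta>2Kc$. The inequalities $\|z\|_{2N}<1$ and $|x_{2N}|>c$ then hold on a nonempty open set of dwell-time blocks. If the dwell times are independent and uniform on $[1,1+\theta]$, such blocks almost surely occur for every $N$. So the lower bound holds along almost every single signal, in the worst case over the switching time at which the estimator is started.

**Remark 8 (A circuit).** The effect also occurs without any tuning of coefficients. Take an ideal inductor, two ideal capacitors and an ammeter, and cycle through five configurations:

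1. Short-circuit each storage element.
2. Connect the inductor to both capacitors in parallel.
3. Open the inductor.
4. Connect the inductor to the first capacitor only.
5. Short-circuit the inductor, and join the capacitors through the ammeter.

In configuration 1 only the inductor current is free. Let $\omega_j$ and $\tau_j$ be the angular frequency and the dwell time in configuration $j$. Up to nonzero constants,

$$g=\sin(\omega_2\tau_2)\sin(\omega_4\tau_4),\qquad h=|\sin(\omega_2\tau_2)|\,(1-\cos(\omega_4\tau_4)).$$

If $I_2$ and $I_4$ have positive length and $2\pi/\omega_4\in I_4$, then $\ell=2$ for all component values.

### 5.3. Dependence on the window length

The next examples share one construction. An *instruction* is a pair $(U(s),H(s))$ of polynomial matrices of degree at most $D$. Executed with a parameter $s\in[0,1]$ on a register $\xi\in\mathbb R^d$, it outputs $H(s)\xi$ and replaces $\xi$ by $U(s)\xi$. A *program* is a finite directed graph of instructions, each with a successor.

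**Lemma 9.** *Every program is realized by a system of dimension $2(D+1)d$ with two modes per instruction. All modes have index one, nilpotent $A^{\rm diff}$ and dwell times in $[1,2]$. After at most two switches, every trajectory follows an execution of the program, using two switches per instruction, with the same state and output norms. Every execution arises in this way from time zero.*

*Proof.* Let $x=(w,\bar w)$, where $w=(w^0,\ldots,w^D)$ and $w^j\in\mathbb R^d$. Define

$$(\Lambda w)^0=0,\qquad(\Lambda w)^j=jw^{j-1},\qquad\iota\xi=(\xi,0,\ldots,0).$$

Then $e^{\Lambda\tau}\iota\xi=(\xi,\tau\xi,\ldots,\tau^D\xi)$. Let $\tilde U$ and $\tilde H$ be the block rows of coefficients of $U(\tau-1)$ and $H(\tau-1)$. Replace each instruction by two consecutive modes:

$$\begin{aligned}F:&\quad \dot w+\dot{\bar w}=\Lambda w,&&0=\bar w,&&y=0,\\ J:&\quad\dot w=0,&&0=w+\bar w-\iota\tilde Uw,&&y=\tilde Hw.\end{aligned}$$

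Both are regular of index one, so there are no impulses. Their projectors are

$$\Pi_F(w,\bar w)=(w+\bar w,0),\qquad\Pi_J(w,\bar w)=(w,\iota\tilde Uw-w).$$

On leaving any $J$-mode, the state therefore takes the form $(\iota\xi,0)$. From such a state, an $F$-interval of length $1+s$ followed by a $J$-interval leads to $(\iota U(s)\xi,0)$. The two data vectors have norms $0$ and $|H(s)\xi|$. ∎

We apply the lemma to a standard chain of polynomials with a large Łojasiewicz exponent (see Basu and Mohammad-Nezhad, 2024).

**Theorem 3.** *For every even $m\ge2$ there is a system of dimension $12$, with $m$ modes and nilpotent matrices $A_i^{\rm diff}$, that satisfies (A-2) with $L=3m$ and, for every $c>0$,*

$$T_c(R)\ge m(2^{m/2}-1)\log\log R-O(1).$$

*Conversely, in fixed dimension and with nilpotent $A_i^{\rm diff}$, the coefficient in (5) can always be taken to be $2^{O(L)}$.*

*Proof.* Take a cycle of $r=m/2$ instructions on $\mathbb R^2$, each with output $s^2\xi_1-\xi_2$. The first $r-1$ replace $\xi$ by $(\xi_1,s\xi_1)$, and the last replaces it by $(s\xi_1,0)$. The system passes through a line, with

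$$g=s_r,\qquad h=\max\{s_1^2,\ |s_2^2-s_1|,\ \ldots,\ |s_r^2-s_{r-1}|\}\le1.$$

From $s_j^2\le s_{j-1}+h$ we get $s_j\le2h^{2^{-j}}$ by induction. The choice $s_j=s^{2^{r-j}}$ gives $g=s$ and $h=s^{2^r}$. So $\ell=2^r$. Now apply Theorem 2 and the inequality $1/\log\gamma\ge\ell-1$.

For the converse, treat $x_0,\ldots,x_L$ and the dwell times as variables. There are at most $(n+1)(L+1)$ of them. The constraints (2) and $|x_0|^2=1$, and the functions $|x_L|^2$ and $\sum_k|z_k|^2$, are polynomial of degree at most $2n$. By the effective part of (F1), inequality (7) holds with

$$\ell=(16n)^{2((n+1)(L+1)+7)}.$$

Finally, $L/\log\gamma\le L\ell$. ∎

### 5.4. Windows of unbounded length

Under (A-1) alone, the bound $o(\log R)$ admits no quantitative improvement.

**Theorem 4.** *Let $\phi$ be any positive function with $\phi(R)\to\infty$. There is a system of dimension $12$, with eight modes and dwell times in $[1,2]$, that satisfies (A-1) and has the following property. For every $c>0$ there are arbitrarily large $R$ with*

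$$T_c(R)\ge\frac{\log R}{\phi(R)}.$$

The proof, in Appendix A, makes the outputs vanish for as long as an irrational rotation avoids a small arc.

## 6. A Gap below the Order log log R

Theorem 2 leaves no intermediate growth for cycles through a line. We now prove the same gap for arbitrary graphs and consistency spaces, under an algebraicity assumption.

**(A-3)** The matrices $E_i,A_i,C_i$ are rational, and each set $\{e^{A_i^{\rm diff}\tau}:\tau\in I_i\}$ is a semialgebraic set defined over $\mathbb Q$.

The second condition holds, for example, if the $A_i^{\rm diff}$ are nilpotent and the $I_i$ have rational endpoints.

**Theorem 5.** *Assume (A-3). Either the system is uniformly determinable, or there is an $a>0$ such that, for every $c>0$,*

$$T_c(R)\ge a\log\log R-O(1).$$

*Under (A-2) and (A-3), the settling time for large $c$ is therefore either bounded or $\Theta(\log\log R)$.*

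*Proof.* The quasi-Weierstrass form can be computed over $\mathbb Q$, so $\Pi_i$, $O_i^{\rm diff}$ and $O_i^{\rm imp}$ are rational. Label the modes by integers. Let $S$ be the set of tuples $(i,x,i',x')$ with $x\in\mathfrak C_i$ that form an allowed step of (2) whose data have norm at most one.

By (A-3), $S$ is defined by an existential formula in integer polynomials. We may assume that this formula has no negations. Make the following replacements, with a new variable $\zeta$ for each inequality:

- $f\ge0$ becomes $f=\zeta^2$, and $f>0$ becomes $\zeta^2f=1$;
- disjunctions become products, and conjunctions become sums of squares.

Then $S$ is the projection of the real zero set of one integer polynomial $P(i,x,i',x',\zeta)$.

Since $T_c$ is nonincreasing in $c$, we may take $c$ to be an integer. Put

$$Q_N=\sum_{k=1}^NP(i_{k-1},x_{k-1},i_k,x_k,\zeta_k)^2+\big(|x_N|^2-(c+1)^2\big)^2.$$

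Its real zeros describe the trajectory segments with $\|z\|_N\le1$ and $|x_N|=c+1$.

Suppose that the system is not uniformly determinable. Then for each $N$ some trajectory has $|x_N|>(c+1)\|z\|_N$. Scaling this trajectory shows that $Q_N$ has a real zero.

The polynomial $Q_N$ has bounded degree, $O(N)$ variables, and coefficients of bit size $O(\log(N+1)+\log(c+1))$. By (F3) it has a zero of norm at most $\exp(C_ce^{AN})$, where $A>0$ depends only on the system. This zero gives a trajectory segment whose initial state obeys the same bound. Lemma 2(i) now yields $T_c(R)>N$ whenever $\log R\ge C_ce^{AN}$. Take $a=1/A$. ∎

Determinability along a given window is a rank condition (Tanwani and Trenn, 2017, Theorem 1). Its uniform counterpart has no finite test, as we prove in Appendix A.

**Proposition 10.** *Uniform determinability is undecidable. This holds even for rational systems of dimension $18$, with nilpotent $A_i^{\rm diff}$ and dwell times in $[1,2]$, that satisfy (A-2) with $L=8$.*

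## 7. Consequences for Reset Observers

The observer of Tanwani and Trenn (2017) uses windows $(t_{q_\nu},t_{p_\nu}]$ with $q_\nu<p_\nu<p_{\nu+1}$ and $q_\nu\to\infty$. It resets a system copy at the times $t_{p_\nu}$. Between resets, the error $e_k=\hat x(t_k^+)-x(t_k^+)$ obeys (2).

In this section $z_k$ denotes the local data of the error, taken before any reset at $t_k$. The first step in the proof of their Theorem 3 is the identity

$$e_{p_\nu}=-K_\nu(v_{q_\nu+1},\ldots,v_{p_\nu}).\tag{11}$$

Here $K_\nu$ is linear and *exact*: it maps the data of every trajectory on the window to the final state of that trajectory.

Their accuracy conditions (EP-1) and (EP-2) involve parameters $\varepsilon_k$. They imply $|v_k|\le C\varepsilon_k|e_{k-1}|$, with $C$ uniform over $\Sigma$. For a purely impulsive output they amount to

$$|v_k|\le\varepsilon_k|z_k|.\tag{12}$$

In their theorem the $\varepsilon_k$ are chosen after the signal. We show that this order matters for exact resets on prescribed windows, and that biased resets remove the dependence.

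**Theorem 6.**

(a) *There is a two-mode system of dimension seven, with purely impulsive output and dwell times in $[1,2]$, that satisfies (A-2) with $L=3$ and has the following property. For every sequence of windows $(q_\nu,p_\nu)$ and every positive sequence $(\varepsilon_k)$, there is a $\sigma\in\Sigma$ on which every observer of the form (11) has unbounded error, for some initial error and some noise satisfying (12).*

(b) *For every system satisfying (A-1), there are $N$ and $\varepsilon>0$ with the following property. After every $N$ switches, reset the system copy by subtracting the estimate of its error given by Theorem 1. Then $|e_{jN}|\le2^{-j}|e_0|$ for all $\sigma\in\Sigma$ and all $j$, provided that $|v_k|\le\varepsilon|e_{k-1}|$ for all $k$.*

*Proof.* Part (a) is proved in Appendix A. For (b), choose $N$ with $\mu_N\le1/4$ and put $\varepsilon=1/(4c_0M^N)$. Applying (4) to the shifted signal gives

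$$|e_{(j+1)N}|\le(\mu_N+c_0\varepsilon M^N)|e_{jN}|\le\tfrac12|e_{jN}|.\qquad∎$$

## 8. Conclusions

For switched DAEs with variable dwell times, finite-time reconstruction can be incompatible with a bounded noise gain. With bounded determinability windows, the best general guarantee is doubly exponential decay of the initial error. With windows that are only finite, it is superexponential decay at no specified rate.

We proved the gap between bounded settling time and the order $\log\log R$ in two cases: cycles through a line, and systems satisfying (A-3). We do not know whether it holds for all systems.

## Appendix A. Detailed Proofs

### Proof of Theorem 4

For each integer $q\ge1$, choose $N_q\ge2$ such that $R_q=(4q)^{2N_q}$ satisfies $\phi(R_q)\ge\log(4q)$. By Baire's theorem there is an irrational $\alpha\in(0,1)$ such that, for infinitely many $q$,

$$|\alpha-a/q|<1/(4qN_q)\quad\text{for some integer }a.\tag{13}$$

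One round of the program acts on $\mathbb R^3$ as follows.

1. Output $\xi_3-s\xi_1$, and keep $\xi$.
2. Output $\xi_3-\xi_2-s\xi_1$, and keep $\xi$.
3. Output $\xi_2-s\xi_1$, and replace $\xi$ by $s\,(\xi_1,\xi_2,\xi_3+(\alpha-\eta)\xi_1)$.

The third instruction has two versions, $\eta=0$ and $\eta=1$, and either may be used. Lemma 9 gives a system with eight modes and dimension $12$.

*Assumption (A-1).* Suppose that an infinite execution has zero outputs and a register that never vanishes. At the start of a round $\xi_1\ne0$, since otherwise the first two outputs force $\xi=0$. Put $\rho=\xi_2/\xi_1$ and $\vartheta=\xi_3/\xi_1$.

The third output gives $\rho=s$. This is positive because the register stays nonzero. The first two outputs give $\vartheta\in[\rho,1]$. Each round preserves $\rho$ and adds $\alpha$ to $\vartheta$ modulo one. So an irrational rotation avoids the arc $(0,\rho)$ forever, which is impossible.

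Hence every trajectory with zero data reaches zero. Fix $\sigma$. The subspaces $\{x_0:\|z\|_p=0\}$ decrease with $p$ and so stabilize. Each vector in a basis of the limit subspace reaches zero in finite time. This gives $(t_0,t_p]$-determinability for large $p$.

*Lower bound.* Take $q$ as in (13) with $4q>c$. Let $\rho=1/(4q)$, and let $\vartheta_j$ be the fractional part of $1/(2q)+j\alpha$. For $j\le N_q$, the number $1/(2q)+j\alpha$ is within $\rho$ of an odd multiple of $1/(2q)$. Hence $\vartheta_j\in[\rho,1)$.

Start at $\xi=(4q)^{N_q+1}(1,\rho,\vartheta_0)$, whose norm is at most $R_q$. In round $j=0,\ldots,N_q-1$, use the three parameters $\vartheta_j$, $\vartheta_j-\rho$ and $\rho$, and take $\eta=\vartheta_j+\alpha-\vartheta_{j+1}$.

All outputs vanish, and after $6N_q$ switches $\xi_1=4q>c$. By Lemma 2(i),

$$T_c(R_q)>6N_q=\frac{3\log R_q}{\log(4q)}\ge\frac{\log R_q}{\phi(R_q)}.\qquad∎$$

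### Proof of Proposition 10

Take an instance of the problem in (F4), and use the register $\xi=(\xi_0,\xi_1,\xi_2)$. For each square $V_a=(\alpha_1,\alpha_2)+[0,1]^2$, let $\bar f_a$ be the linear map with $\bar f_a(1,u)=(1,f_a(u))$. Form the following round.

1. Output $\xi_1-(\alpha_1+s)\xi_0$, and keep $\xi$.
2. Output $\xi_2-(\alpha_2+s)\xi_0$, and keep $\xi$.
3. Output $s^2\xi$, and replace $\xi$ by $s\bar f_a\xi$.

Scalar outputs are padded with zeros, and any round may follow any other. Lemma 9 gives a rational system of dimension $18$. If the third output vanishes, so does the next register. Hence (A-2) holds with $L=8$.

Suppose that there is an infinite orbit. Following it makes the first two outputs of every round zero. The third instruction multiplies $\xi_0$ by $s$, and its output has norm at most $Ks^2|\xi_0|$ for a constant $K$. The construction of (9), with $\ell=2$, gives arbitrarily long trajectories with data bounded by one and arbitrarily large final states. So the system is not uniformly determinable.

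Suppose that there is no infinite orbit. By compactness, for some $N$ there is no orbit with $N$ points in the squares. First omit the factor $s$ from the update in the third instruction. For $\xi\ne0$, some output of a first or second instruction is then nonzero within $N$ rounds. By compactness again, the largest of these outputs is at least $\epsilon|\xi|$, for a uniform $\epsilon>0$. The final register has norm at most $C|\xi|$.

Now restore the omitted factors, and let $\pi$ be their product. Since they lie in $[0,1]$, those outputs are multiplied by at least $\pi$. The final register is multiplied by exactly $\pi$. Its norm is therefore at most $C/\epsilon$ times the largest output. Every trajectory reaches the start of a round within six switches, so the system is uniformly determinable. ∎

### Proof of Theorem 6(a)

Add three states and a second output to (10):

$$\begin{aligned}\text{mode }0:&\quad\dot w_5=0,\quad\dot w_6=w_5,\quad\dot w_7=0,&&y_2=0,\\ \text{mode }1:&\quad\dot w_5=0,\quad\dot w_6=w_7,\quad0=w_6,&&y_2=w_7.\end{aligned}$$

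Let the signal start in mode 1. The data vanish at odd $k$. At even $k$ they have two nontrivial entries: $z'_k$ from (10), and $z''_k=w_6(t_k^-)$.

The *reference trajectory* starts with $w_5=1$ and all other entries zero. It has $z'_k=0$ and $z''_k=\tau_{k-1}\ge1$ for even $k$. In particular, the added block is also determinable on any three consecutive intervals.

We take the initial state of the reference trajectory as $e_0$. Noise will be placed only in the entries $v'_k$ and $v''_k$ with even $k\ge2$. For these $k$, define

$$r_0=1,\qquad\theta_k=2^{-k-2}r_{k-2}/k,\qquad r_k=\min\{\varepsilon_k,1\}\,\theta_k/2.$$

The sequence $(r_k)$ is decreasing.

*Choice of the signal.* Since $q_\nu\to\infty$, we can enclose infinitely many windows in pairwise disjoint blocks $(q'_l,p'_l]$, $l=1,2,\ldots$, with even endpoints. On block $l$, use (9) with large $\beta$ and scale by $r_{p'_l}$. This gives dwell times and a trajectory $x^l$ of (10) on that block. Its data have norm at most $r_{p'_l}$, and all its states have norm at least $l$. Choose the remaining dwell times arbitrarily.

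On block $l$, let $v'$ equal the data of $x^l$ times a sign. Set $v'=0$ elsewhere. The sign is the same for all blocks, and we consider both choices. In either case $|v'_k|\le r_k$.

*Choice of the second noise channel.* Fix the exact maps $K_\nu$. Draw the $v''_k$ independently and uniformly from $[-r_k,r_k]$. We claim that, for each sign and each even $k$,

$$\Pr(|z''_k|<\theta_k)\le2^{-k-2}.\tag{14}$$

If there is no reset before $t_k$, then $z''_k=\tau_{k-1}\ge\theta_k$. Otherwise (11), applied at the last reset, expresses $z''_k$ as a linear function of the noise at even times $j\le k-2$. Let $c_j$ be the coefficient of $v''_j$.

Substitute the data of the reference trajectory for the noise. By exactness, the error after that reset is minus the reference state. Hence

$$\sum_jc_j\tau_{j-1}=-\tau_{k-1}.$$

The sum has fewer than $k/2$ terms, and all dwell times lie in $[1,2]$. So $|c_j|\ge1/k$ for some $j$. Conditioning on all variables except this $v''_j$ bounds the probability in (14) by

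$$k\theta_k/r_j\le k\theta_k/r_{k-2}=2^{-k-2}.$$

The bounds (14), summed over even $k$ and both signs, total less than one. Thus one realization of $v''$ gives $|z''_k|\ge\theta_k$ for all even $k$ and both signs. For this realization,

$$|v_k|\le2r_k\le\varepsilon_k\theta_k\le\varepsilon_k|z_k|,$$

so both noise sequences satisfy (12).

*Divergence.* Let $(q_\nu,p_\nu]$ be the window enclosed in block $l$. By (11) and exactness, the errors for the two signs differ at time $p_\nu$ by $2x^l_{p_\nu}$, which has norm at least $2l$. For at least one sign, the error is therefore unbounded. ∎

## Appendix B. Results Used in the Derivations

**(F1) Łojasiewicz inequality.** Let $f$ and $g$ be continuous subanalytic functions on a compact subanalytic subset of $\mathbb R^k$, with $f^{-1}(0)\subseteq g^{-1}(0)$. Then $|g|^\ell\le K|f|$ for some $\ell,K>0$ (Bierstone and Milman, 1988, Theorem 6.4). If the set and both graphs are defined by quantifier-free formulas in real polynomials of degree at most $d$, with $d\ge2$, one can take $\ell\le(8d)^{2(k+7)}$ (Basu and Mohammad-Nezhad, 2024).

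**(F2) Puiseux asymptotics.** Let $\psi$ be a positive function on $(0,s_0)$ that is first-order definable in the real field with restricted analytic functions. Then $\psi(s)\sim as^\ell$ as $s\to0$, with $a>0$ and $\ell\in\mathbb Q$ (van den Dries, 1986).

**(F3) Size of real zeros.** Let an integer polynomial in $k$ variables have degree at most $d$, with $d\ge2$, and coefficients of bit size at most $b$. If it has a real zero, it has one of norm at most $2^{b\,d^{O(k)}}$ (Basu and Roy, 2010, Theorem 2).

**(F4) Immortality.** The input consists of finitely many disjoint closed unit squares $V_a\subset\mathbb R^2$ with integer corners, and rational affine maps $f_a$. It is undecidable whether there is an infinite sequence with $u_j\in V_{a_j}$ and $u_{j+1}=f_{a_j}(u_j)$ (Kari, 2008, based on Hooper's immortality theorem).
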